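# How Many Rounds Does It Take to Make a Black-Box PCA-like Algorithm Robust to Outliers?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A PCA-like algorithm maximizes explained variance over a constraint set, up to a factor $1-\eta$. Yang and Xu (2015) make any such algorithm robust to $N$ outliers by calling it on the order of $N$ times in succession. We ask how many calls are needed, and how many must be sequential, when the constraint set is accessible only through the algorithm. Suppose the target accuracy is fixed, the outliers are a minority, and the noise is small on the constraint set. We give a reduction that makes $\tilde O(N)$ calls in $\tilde O(N^{1/3}+\eta^2N)$ parallel rounds. Both bounds are optimal up to logarithmic factors among reductions that make polynomially many calls. The lower bounds allow arbitrary positive semidefinite inputs. They hold for Gaussian data with one spike, in any dimension between a large constant multiple of the sample size and a polynomial in it. Thus an exact solver permits cube-root depth, while a worst-case solver with constant error permits only a polylogarithmic speed-up.

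## 1. Statement of Main Results

Let $\mathbf x\in\mathbb R^d$ be a centered random vector with identity covariance. We observe $\mathbf y_1,\dots,\mathbf y_n\in\mathbb R^p$. Of these, $t$ are authentic samples $\mathbf A\mathbf x_i+\mathbf n_i$, built from independent copies $\mathbf x_i$ of $\mathbf x$ and independent noise $\mathbf n_i\sim\mathcal N(0,\mathbf I_p)$. Their index set $\mathcal Z$ is unknown. The other $N=\rho n$ points are arbitrary, and $1\le N<n/2$.

Let $\mathcal F(k)=\{\mathbf X:0\preceq\mathbf X\preceq\mathbf I_p,\ \mathrm{tr}\,\mathbf X=k\}$, and let $\mathcal C\subseteq\mathcal F(k)$ be compact. The set $\mathcal C$ may encode, for example, sparsity or nonnegativity. Expressed variance is measured by
$$\mathrm{E.V}(\mathbf X)\triangleq\langle\mathbf A\mathbf A^\top,\mathbf X\rangle/\overline H,\qquad \overline H\triangleq\max_{\mathbf X\in\mathcal C}\langle\mathbf A\mathbf A^\top,\mathbf X\rangle>0 .$$

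**Definition 1.** *For $0\le\eta<1$, an $\eta$-approximate PCA-like algorithm is a measurable map $\mathcal A$ from positive semidefinite matrices to $\mathcal C$ such that*
$$\langle\mathbf S,\mathcal A(\mathbf S)\rangle\ge(1-\eta)\max_{\mathbf X\in\mathcal C}\langle\mathbf S,\mathbf X\rangle .$$
*A reduction is a randomized procedure that is given the data, $N$, $k$ and $\eta$, and learns about $\mathcal C$ by calling $\mathcal A$. In each round it submits a batch of matrices and receives all the answers. It outputs a matrix in $\mathcal F(k)$. The outliers and $\mathcal A$ may depend on the authentic samples, but not on the coins of the reduction.*

This is the setting of Yang and Xu (2015) without their optional $\ell_1$ penalty. Their reduction reweights the data after every call, and is shown to reach a good answer within $O(N)$ rounds. Each call may be an expensive optimization, so we ask whether this long chain of calls is necessary.

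Three quantities enter the guarantees. The *tail weight* is
$$\mathcal V_\rho\triangleq\inf_{\|\mathbf v\|_2=1}\int_0^{(t-N)/t}q_{\mathbf v}(s)\,ds,$$
where $q_{\mathbf v}$ is the quantile function of $(\mathbf v^\top\mathbf x)^2$. In the notation of Yang and Xu it is $\mathcal V^-(1-\frac{\rho}{1-\rho})$. The *sampling error* $\epsilon_0$ is the least nonnegative number such that, for all unit $\mathbf v$ and all $I\subseteq\mathcal Z$ with $|I|=t-N$,
$$\frac1t\sum_{i\in\mathcal Z}(\mathbf v^\top\mathbf x_i)^2\le1+\epsilon_0,\qquad \frac1t\sum_{i\in I}(\mathbf v^\top\mathbf x_i)^2\ge\mathcal V_\rho-\epsilon_0. \tag{1}$$
The *noise level* $\omega\ge0$ is defined by
$$\omega^2\triangleq\frac1{t\overline H}\max_{\mathbf X\in\mathcal C}\sum_{i\in\mathcal Z}\langle\mathbf n_i\mathbf n_i^\top,\mathbf X\rangle .$$
For sub-Gaussian $\mathbf x$ and $d\le n$, one has $\mathcal V_\rho\ge1-O(\rho\log(1/\rho))$ and, with high probability, $\epsilon_0=O((d\log^3n/n)^{1/4})$ (Yang & Xu, 2015, supplement, Lemma 5 and Theorems 6 and 7).

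Below, $C$ is a universal constant that may change from line to line. Tildes hide powers of $\log n$.

### 1.1. Upper Bound of Round Complexity

**Theorem 1.** *Let $0<\epsilon\le1/2$ and $N^{-1/3}\le\tau\le1$, and put $\epsilon_1=\epsilon_0+4\omega$. Algorithm 1 makes $O(\epsilon^{-5}N\log^5(n/\epsilon))$ calls in*
$$O\big(\epsilon^{-2}\tau^2N\log^2(n/\epsilon)\big)$$
*rounds. It returns $\mathbf X^*\in\mathrm{conv}\,\mathcal C$ and $\mathbf X^\circ\in\mathcal C$ such that, with probability at least $1-1/n$ over its coins,*
$$\mathrm{E.V}(\mathbf X^*)\ge\Big(1-\frac\eta\tau\Big)\mathcal V_\rho-18\epsilon-2\epsilon_1,\qquad \mathrm{E.V}(\mathbf X^\circ)\ge\mathcal V_\rho\,\mathrm{E.V}(\mathbf X^*)-2\epsilon_1 .$$

*Proof.* See Section 3. □

Every call is made on a reweighted sample covariance matrix. The remaining optimization consists of polynomially many linear and convex quadratic programs. The bounds do not depend on the magnitude of the outliers.

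### 1.2. Lower Bound of Round Complexity

**Theorem 2.** *There is a universal $c_0>0$ with the following property. Let $0<\omega_0\le1$ and*
$$32/\omega_0^2\le\lambda\le c_0\,\omega_0\sqrt{p/n}.$$
*Consider a reduction, of any running time, that makes at most $Q\ge1$ calls in at most $T\ge1$ rounds. Put $L=\log(pQ)$ and $M=c_0\omega_0^2N/L^3$, and suppose that one of the following holds:*
$$\text{(a) } T\le M^{1/3},\qquad\text{(b) } T\le\eta^2M,\qquad\text{(c) } Q\le M .$$
*Then there is a random instance with $d=k=1$, Gaussian $\mathbf x$ and $\overline H=\|\mathbf A\|_2^2=\lambda$ on which, with probability at least $1-C/n$, the noise level satisfies $\omega\le\omega_0$ and the output has*
$$\mathrm{E.V}\le C\lambda\log p/p .$$
*The set $\mathcal C$ and the outliers are fixed before the authentic samples are drawn. In cases (a) and (c), $\mathcal A$ is an exact maximizer.*

*Proof.* See Section 4. □

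Below the signal strength $\sqrt{p/n}$, unconstrained PCA fails even on clean data (Paul, 2007). Theorem 2 therefore concerns the regime in which the constraint is needed. The two theorems match there.

**Corollary 1.** *Fix $0<\epsilon<1/4$. Let $d=k=1$, let $\mathbf x$ be Gaussian, and let $n\to\infty$ with*
$$C\epsilon^{-6}n\le p\le n^{O(1)},\qquad N\ge\log^4n,\qquad(1-\eta)\mathcal V_\rho\ge2\epsilon .$$
*Call a reduction successful if, on every instance, the event $\{\omega\le\epsilon/20$ and $\mathrm{E.V}<(1-\eta)\mathcal V_\rho-\epsilon\}$ has probability at most $1/3$. The least number of calls of a successful reduction is $\tilde\Theta(N)$. With polynomially many calls, the least number of rounds is*
$$\tilde\Theta\big(N^{1/3}+\eta^2N\big).$$
*One reduction attains both bounds.*

*Proof.* See Section 4. □

These are black-box lower bounds. They do not exclude faster methods designed for a known set $\mathcal C$. We have not optimized the logarithms or the dependence on $\epsilon$.

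### 1.3. Relation to Earlier Work

The reduction of Yang and Xu extends the methods of Xu et al. (2013) and Feng et al. (2012). For unconstrained PCA, Jambulapati et al. (2020) reached the loss $O(\rho\log(1/\rho))$ and also treated reweighting as a packing problem. Diakonikolas et al. (2023) reached that loss in nearly linear time. Their speed-up uses powers of the covariance matrix, which do not respect a general $\mathcal C$. For a general $\mathcal C$ we know of no earlier sublinear bound on the rounds, and of no lower bound.

The exponent $1/3$ is known in parallel convex optimization with exact subgradients. Nemirovski (1994) proved the lower bound for $\ell_\infty$-Lipschitz functions, and Chakrabarty et al. (2023) matched it. Their Theorem 2.2 would give $\tilde O(N^{1/3})$ rounds for a Lipschitz version of our problem with exact subgradients. Here the subgradients are unbounded and inexact.

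Our algorithm borrows Gaussian smoothing (Duchi et al., 2012), the reuse of samples within a ball (Bubeck et al., 2019; Carmon et al., 2023), and accelerated level steps (Lan, 2015). That acceleration amplifies oracle error was shown for smooth problems by Devolder et al. (2014).

Klein and Young (2015) bound the number of linear optimization calls needed for packing problems. Their bounds and Nemirovski's do not apply here, because a reduction sees the data and may submit any positive semidefinite matrix. We keep Nemirovski's idea of layers that are revealed one per round. We realize the layers as spherical caps, so that Gaussian isoperimetry orders their values whatever the input matrix is.

## 2. Useful Concentration Results

### 2.1. Concentration Results for Gaussian Random Vectors

**Lemma 1.** *(Ledoux, 2001; Corollary 5.35, Vershynin, 2012) Let $\boldsymbol\gamma$ be a standard Gaussian vector and $s\ge0$.*

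1. *If $\mathbb P[\boldsymbol\gamma\in E]\ge1/2$, then $\mathbb P[\mathrm{dist}(\boldsymbol\gamma,E)\ge s]\le e^{-s^2/2}$. Hence a $K$-Lipschitz function of $\boldsymbol\gamma$ deviates from its median by $Ks$ or more, in a given direction, with probability at most $e^{-s^2/2}$.*
2. *For $p\ge n$, all singular values of a $p\times n$ standard Gaussian matrix are within $\sqrt n+s$ of $\sqrt p$ with probability at least $1-2e^{-s^2/2}$.*

**Lemma 2.** *Let $\boldsymbol\gamma\sim\mathcal N(0,\mathbf I_n)$. Then $\mathbb E\|\boldsymbol\gamma\|_\infty\le\sqrt{2\log 2n}$. If $\|\mathbf c-\mathbf c'\|_2\le\sigma$, then every measurable $E$ satisfies*
$$\mathbb P[\mathbf c'+\sigma\boldsymbol\gamma\in E]^2\le e\,\mathbb P[\mathbf c+\sigma\boldsymbol\gamma\in E].$$

*Proof.* The first bound is the standard maximal inequality. The second follows from Cauchy–Schwarz, since the likelihood ratio has second moment $\exp(\|\mathbf c-\mathbf c'\|_2^2/\sigma^2)$. □

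### 2.2. Concentration Results for Sparse Random Vectors

For $0<q\le1/4$ and $\gamma\sim\mathcal N(0,1)$, define $s_q$ by $\mathbb P[|\gamma|>s_q]=q$. Let
$$\psi(s)\triangleq\mathrm{sign}(s)(|s|-s_q)_+/\varsigma,\qquad\varsigma^2\triangleq\mathbb E(|\gamma|-s_q)_+^2 .$$
Then $\psi(\gamma)$ has mean zero and variance one, and it is nonzero with probability $q$. We apply $\psi$ to vectors coordinatewise.

**Lemma 3.** *The Lipschitz constant $1/\varsigma$ of $\psi$ satisfies $1\le\varsigma^{-2}\le Cq^{-1}\log(1/q)$.*

*Proof.* Clearly $\varsigma\le1$. Write $s=s_q$ and let $\phi$ be the normal density. We have $1\le s\le\sqrt{2\log(1/q)}$ and $q\le2\phi(s)/s$. Hence
$$\mathbb P[|\gamma|>s+1/s]\ge\frac2s\phi(s+2/s)\ge e^{-4}q,$$
which gives $\varsigma^2\ge e^{-4}q/s^2$. □

**Lemma 4.** *Let $n\le p$ and $1/(2n)\le q\le1/4$. Let $\boldsymbol\xi=(\boldsymbol\gamma',\psi(\boldsymbol\gamma''))$, where $(\boldsymbol\gamma',\boldsymbol\gamma'')\in\mathbb R^p\times\mathbb R^n$ is standard Gaussian. Every symmetric $\mathbf B$ with $\mathrm{tr}\,\mathbf B\ge0$ satisfies $\mathbb P[\boldsymbol\xi^\top\mathbf B\boldsymbol\xi\ge0]\ge p^{-C}$.*

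*Proof.* Assume $\mathbf B\ne0$ and put $Z=\boldsymbol\xi^\top\mathbf B\boldsymbol\xi-\mathrm{tr}\,\mathbf B$. Since $\mathbb E\psi(\gamma)^4\ge1/q$, every coordinate has $\mathrm{Var}(\xi_i^2)\ge2$. Independence gives $\mathbb EZ^2\ge2\|\mathbf B\|_F^2$. By Lemma 3,
$$\mathbb EZ^4\le\|\mathbf B\|_F^4\,\mathbb E\|\boldsymbol\xi\boldsymbol\xi^\top-\mathbf I\|_F^4\le p^C\|\mathbf B\|_F^4 .$$
As $\mathbb EZ=0$, we have $(\mathbb E|Z|)^2=4(\mathbb EZ_+)^2\le4\,\mathbb EZ^2\,\mathbb P[Z>0]$. Hölder's inequality gives $(\mathbb EZ^2)^3\le(\mathbb E|Z|)^2\,\mathbb EZ^4$. Therefore $\mathbb P[Z>0]\ge(\mathbb EZ^2)^2/(4\mathbb EZ^4)\ge p^{-C}$. □

## 3. Proofs of Section 1.1

Let $\mathbf a(\mathbf X)\in\mathbb R_+^n$ be the vector of scores $a_i(\mathbf X)=\langle\mathbf y_i\mathbf y_i^\top,\mathbf X\rangle$. A *call with weights* $\mathbf w\ge0$ is a call on $\sum_iw_i\mathbf y_i\mathbf y_i^\top$. It returns $\mathbf X$ with $\langle\mathbf a(\mathbf X),\mathbf w\rangle\ge(1-\eta)f(\mathbf w)$, where $f(\mathbf w)\triangleq\max_{\mathbf X\in\mathcal C}\langle\mathbf a(\mathbf X),\mathbf w\rangle$. Put
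$$\mathcal W\triangleq\Big\{\mathbf w\in[0,1]^n:\sum_iw_i\ge t\Big\},\qquad V(\mathbf X)\triangleq\min_{\mathbf w\in\mathcal W}\langle\mathbf a(\mathbf X),\mathbf w\rangle .$$
Thus $V$ is the sum of the $t$ smallest scores. Up to normalization it is the robust variance estimator of Yang and Xu. The parameters of the algorithm are
$$\sigma=\frac{\epsilon}{\sqrt{2\log2n}},\quad J=\Big\lceil\log_2\frac2{\tau\epsilon}\Big\rceil,\quad s_0=\Big\lfloor\frac{3\tau^2N}{\sigma^2}\Big\rfloor+1,\quad m=\lceil\tau^{-2}\rceil,\quad h=\Big\lceil\frac{3\log(2ns_0m)}{\epsilon^2}\Big\rceil .$$

Outlier scores can be arbitrarily large, so we replace $f$ by a Lipschitz function. For $B>0$ let
$$\mathcal G\triangleq\{\mathbf g\ge0:\|\mathbf g\|_1\le1,\ B\mathbf g\le\mathbf a(\mathbf X)\text{ for some }\mathbf X\in\mathrm{conv}\,\mathcal C\},\qquad\varphi(\mathbf q)\triangleq\max_{\mathbf g\in\mathcal G}\langle\mathbf g,\mathbf q\rangle .$$
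The function $\varphi$ is convex on $\mathbb R^n$, and $0\le\varphi(\mathbf q)\le\|\mathbf q\|_\infty$.

**Lemma 5.** *Given $\mathbf q\in\mathbb R^n$, a deterministic procedure with at most $J+1$ successive calls finds $\mathbf g=\mathrm{Cut}(\mathbf q)\in\mathcal G$ with*
$$\langle\mathbf g,\mathbf q\rangle\ge(1-\eta)\varphi(\mathbf q)-2^{-J}\|\mathbf q\|_\infty .$$
*Moreover, $B\mathbf g\le\mathbf a(\mathbf X)$ for a convex combination $\mathbf X$ of the answers received.*

**Procedure Run$(B,\ell)$.** Start with $\mathcal P=\mathcal W$ and $\boldsymbol\alpha=\mathbf 1$. At every moment $\mathbf w$ denotes the point of $\mathcal P$ nearest to $\mathbf 1$ in Euclidean distance. Halt as soon as $\mathcal P$ is empty. Repeat the following stage $s_0$ times.

1. Set $\mathbf c=(1-\tau)\boldsymbol\alpha+\tau\mathbf w$. Draw $m$ blocks of $h$ independent points from $\mathcal N(\mathbf c,\sigma^2\mathbf I_n)$, and compute all their cuts in parallel.
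2. Inspect the blocks in order. If the current block contains a cut $\mathbf g$ with $\langle\mathbf g,\mathbf w\rangle>\ell+\epsilon$, intersect $\mathcal P$ with $\{\langle\mathbf g,\cdot\rangle\le\ell\}$, update $\mathbf w$, and go to the next block. Otherwise call the block *clean* and stop inspecting.
3. Let $\boldsymbol\alpha'=(1-\tau)\boldsymbol\alpha+\tau\mathbf w$. If a clean block was found and $\|\boldsymbol\alpha'-\mathbf c\|_2\le\sigma$, replace $\boldsymbol\alpha$ by $\boldsymbol\alpha'$.

**Lemma 6.** *Suppose $\varphi\ge\vartheta\ge0$ on $\mathcal W$ and $0\le\ell\le(1-\eta/\tau)\vartheta-5\epsilon$. With probability at least $1-1/(2n)$, Run$(B,\ell)$ halts with $\mathcal P=\emptyset$.*

**Algorithm 1.**

1. Draw $\lceil5\log2n\rceil$ independent sets $I$, each containing every index independently with probability $1/(N+1)$. For each one, call with weights $\mathbf 1_I$ and record the value $v=\langle\mathbf a(\mathbf X),\mathbf 1_I\rangle$ of the answer.
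2. In parallel, execute Run$(2^jv,\ell)$ for all recorded $v>0$, all integers $0\le j\le\lceil\log_2(n/\epsilon)\rceil$, and all $\ell\in\epsilon\mathbb Z\cap[0,1]$.
3. Let $\mathcal L$ be the set of all answers received. Output a maximizer $\mathbf X^*$ of $V$ over $\mathrm{conv}\,\mathcal L$ and a maximizer $\mathbf X^\circ$ of $V$ over $\mathcal L$.

### 3.1. Proof of Lemma 5

*Proof.* For $s\ge0$, let $\mathbf X_s$ be the answer for the weights $(\mathbf q-s\mathbf 1)_+$. Let $\mathbf g_s$ have coordinates $a_i(\mathbf X_s)\mathbf 1\{q_i>s\}/B$. The definition of $\mathcal G$ gives $\varphi(\mathbf q)\le f((\mathbf q-s\mathbf 1)_+)/B+s$. Consequently,
$$\langle\mathbf g_s,\mathbf q\rangle=\frac{\langle\mathbf a(\mathbf X_s),(\mathbf q-s\mathbf 1)_+\rangle}B+s\|\mathbf g_s\|_1\ge(1-\eta)\varphi(\mathbf q)+s(\|\mathbf g_s\|_1-1). \tag{2}$$
If $\|\mathbf g_0\|_1\le1$, return $\mathbf g_0$. Otherwise bisect the interval $[0,\|\mathbf q\|_\infty]$, at whose right endpoint $\mathbf g_s=0$. After $J$ calls we have $s<s'$ with
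$$s'-s=2^{-J}\|\mathbf q\|_\infty,\qquad\|\mathbf g_s\|_1>1\ge\|\mathbf g_{s'}\|_1 .$$
No monotonicity is needed for this. Return the convex combination $\mathbf g=(1-\beta)\mathbf g_s+\beta\mathbf g_{s'}$ that has $\|\mathbf g\|_1=1$. The same combination of the last terms in (2) equals $\beta(s'-s)(\|\mathbf g_{s'}\|_1-1)$, which is at least $-(s'-s)$. □

### 3.2. Proof of Lemma 6

*Proof.* The hypothesis implies $\eta<\tau$. When a block is inspected, its points are independent draws from $\mathcal N(\mathbf c,\sigma^2\mathbf I_n)$ conditionally on everything inspected earlier, including the current $\mathbf w$. Let
$$\pi=\mathbb P_{\boldsymbol\gamma}\big[\langle\mathrm{Cut}(\mathbf c+\sigma\boldsymbol\gamma),\mathbf w\rangle>\ell+\epsilon\big].$$
If $\pi>\epsilon^2/3$, the block is clean with probability at most $e^{-h\epsilon^2/3}\le1/(2ns_0m)$. So with probability at least $1-1/(2n)$, every clean block has $\pi\le\epsilon^2/3$. Assume this holds, and suppose that $\mathcal P$ never becomes empty.

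The set $\mathcal P$ only shrinks, and $\mathbf w$ is the projection of $\mathbf 1$ onto it. Any later value $\mathbf w'$ therefore satisfies
$$\|\mathbf w'-\mathbf 1\|_2^2\ge\|\mathbf w-\mathbf 1\|_2^2+\|\mathbf w'-\mathbf w\|_2^2. \tag{3}$$
Also, $\|\mathbf w-\mathbf 1\|_2^2\le N$ on $\mathcal W$. There are three kinds of stage.

*No block is clean.* Each of the $m$ updates moves $\mathbf w$ by at least $\epsilon$, because $\|\mathbf g\|_2\le1$. By (3), there are at most $N/(m\epsilon^2)\le\tau^2N/\sigma^2$ such stages.

*A block is clean and $\|\boldsymbol\alpha'-\mathbf c\|_2>\sigma$.* Then $\mathbf w$ has moved by more than $\sigma/\tau$ during the stage. By (3), there are at most $\tau^2N/\sigma^2$ such stages.

*The vector $\boldsymbol\alpha$ is replaced.* Put $\bar\varphi(\mathbf q)=\mathbb E\varphi(\mathbf q+\sigma\boldsymbol\gamma)$. Jensen's inequality and Lemma 2 give $\vartheta\le\bar\varphi\le2$ on $\mathcal W$, and $\boldsymbol\alpha$ always lies in $\mathcal W$. Let $\mathbf g=\mathrm{Cut}(\boldsymbol\alpha'+\sigma\boldsymbol\gamma)$ for a fresh $\boldsymbol\gamma$. By Lemma 2, the event $\langle\mathbf g,\mathbf w\rangle>\ell+\epsilon$ has probability at most $\sqrt{e\pi}\le\epsilon$. Since $\langle\mathbf g,\mathbf w\rangle\le1$, we get $\mathbb E\langle\mathbf g,\mathbf w\rangle\le\ell+2\epsilon$. Lemma 5 now gives
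$$\begin{aligned}(1-\eta)\bar\varphi(\boldsymbol\alpha')-\tau\epsilon&\le\mathbb E\langle\mathbf g,\boldsymbol\alpha'+\sigma\boldsymbol\gamma\rangle\\&=(1-\tau)\mathbb E\langle\mathbf g,\boldsymbol\alpha+\sigma\boldsymbol\gamma\rangle+\tau\mathbb E\langle\mathbf g,\mathbf w\rangle+\tau\sigma\mathbb E\langle\mathbf g,\boldsymbol\gamma\rangle\\&\le(1-\tau)\bar\varphi(\boldsymbol\alpha)+\tau(\ell+3\epsilon).\end{aligned}$$
Substituting the bound on $\ell$ yields
$$(1-\eta)(\bar\varphi(\boldsymbol\alpha')-\vartheta)\le(1-\tau)(\bar\varphi(\boldsymbol\alpha)-\vartheta)-\tau\epsilon .$$
Since $\eta<\tau$, it follows that $\bar\varphi(\boldsymbol\alpha')\le\bar\varphi(\boldsymbol\alpha)-\tau\epsilon$. There are at most $2/(\tau\epsilon)$ such stages. This is at most $\tau^2N/\sigma^2$, because $\tau^3N\ge1$ and $\sigma\le\epsilon\le1/2$.

The total is less than $s_0$, a contradiction. □

### 3.3. Proof of Theorem 1

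*Proof.* The algorithm uses at most $1+s_0(J+1)$ rounds. There are $O(\epsilon^{-1}\log^2(n/\epsilon))$ runs, and each makes at most $s_0mh(J+1)=O(\epsilon^{-4}N\log^3(n/\epsilon))$ calls. This proves the complexity bounds.

Let $U(\mathbf X)$ be the sum of the $t-N$ smallest authentic scores. Choose $\mathbf X_0\in\mathcal C$ with $\mathrm{E.V}(\mathbf X_0)=1$, and put $\Theta=U(\mathbf X_0)$ and $F=f(\mathbf 1_{\mathcal Z})\ge\Theta$. We claim that, with probability at least $1-1/n$,
$$V(\mathbf X^*)\ge(1-\eta/\tau)\Theta-12\epsilon F. \tag{4}$$
We may assume that the right side is positive, so that $(1-\eta)\Theta>\epsilon F>0$.

At least $N+1$ authentic scores of $\mathbf X_0$ are at least $\Theta/n$. A set $I$ in Step 1 contains one of these points and no outlier with probability at least $e^{-1}(1-e^{-1})>1/5$. In that case $\epsilon F/n\le v\le F$. So with probability at least $1-1/(2n)$, Step 2 tries some $B\in[F,2F]$.

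For this $B$, the vector $\mathbf a(\mathbf X_0)/B$ with its outlier coordinates set to zero belongs to $\mathcal G$. Every $\mathbf w\in\mathcal W$ gives the authentic points total weight at least $t-N$. Hence $\varphi\ge\vartheta\triangleq\Theta/B$ on $\mathcal W$. Step 2 tries a level with
$$(1-\eta/\tau)\vartheta-6\epsilon\le\ell\le(1-\eta/\tau)\vartheta-5\epsilon .$$
By Lemma 6, that run empties $\mathcal P$ with probability at least $1-1/(2n)$. Then for every $\mathbf w\in\mathcal W$ there is $\mathbf X\in\mathrm{conv}\,\mathcal L$ with $\langle\mathbf a(\mathbf X),\mathbf w\rangle>B\ell$. The minimax theorem gives $V(\mathbf X^*)\ge B\ell$, which proves (4).

It remains to relate $V$ to expressed variance. The theorem is trivial if $\epsilon_1>1/2$, so assume otherwise. Take $\mathbf X\in\mathrm{conv}\,\mathcal C$ and $I\subseteq\mathcal Z$, and let
$$\Sigma_I=\frac1{t\overline H}\sum_{i\in I}\mathbf x_i^\top\mathbf A^\top\mathbf X\mathbf A\mathbf x_i .$$
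Diagonalizing $\mathbf A^\top\mathbf X\mathbf A$ and using (1) gives $\Sigma_I\le\mathrm{E.V}(\mathbf X)+\epsilon_0\le2$. If $|I|=t-N$, it also gives $\Sigma_I\ge\mathcal V_\rho\mathrm{E.V}(\mathbf X)-\epsilon_0$. By the triangle inequality, adding the noise to the samples changes $\sqrt{\Sigma_I}$ by at most $\omega$, and hence changes $\Sigma_I$ by at most $4\omega$. Therefore
$$\mathcal V_\rho\mathrm{E.V}(\mathbf X)-\epsilon_1\le\frac{U(\mathbf X)}{t\overline H}\le\frac{V(\mathbf X)}{t\overline H}\le\frac{\langle\mathbf a(\mathbf X),\mathbf 1_{\mathcal Z}\rangle}{t\overline H}\le\mathrm{E.V}(\mathbf X)+\epsilon_1. \tag{5}$$
In particular, $\Theta\ge(\mathcal V_\rho-\epsilon_1)t\overline H$ and $F\le\frac32t\overline H$. The bound for $\mathbf X^*$ follows from (4) and (5) when $\eta<\tau$, and is trivial otherwise.

By linearity, some $\mathbf X\in\mathcal L$ has $\mathrm{E.V}(\mathbf X)\ge\mathrm{E.V}(\mathbf X^*)$. Applying (5) to both sides of $V(\mathbf X^\circ)\ge V(\mathbf X)$ gives the bound for $\mathbf X^\circ$. □

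## 4. Proofs in Section 1.2

The proof of Theorem 2 has three steps.

1. Build $\mathcal C$ from the true direction and $R$ spherical caps, each correlated with a small random group of outliers.
2. Show that the value of an undiscovered cap is predictable, up to a small change of its radius.
3. Show that the true direction is unlikely to beat an undiscovered cap.

In this section $C$ does not depend on $c_0$, and $c_0$ is taken sufficiently small. Each of (a)–(c) implies $M\ge1$, so $n$ and $p$ are large. Let $R=T$ in cases (a) and (b), and $R=2Q$ in case (c). Then $R\le2M\le N$. Put
$$\zeta=\sqrt{\frac np},\quad q=\frac N{2nR},\quad\delta=e^{-2L},\quad r=\frac{\omega_0\sqrt{\lambda n}}{20},\quad\Delta=\frac r{16}\sqrt{\frac RM},\quad K=\frac{2\sqrt\lambda}\varsigma,$$
with $\psi$ and $\varsigma$ as in Section 2.2. We have $1/(2n)\le q\le1/4$. By Lemma 3 and the hypotheses,
$$\lambda\zeta\le c_0\omega_0,\qquad KL\le C\sqrt{c_0}\,\Delta,\qquad\Delta\le r/8. \tag{6}$$
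For $1\le j\le R$, let $r_j=r-2(j-1)\Delta$ in case (a), and $r_j=r$ otherwise. In case (a), $2R\Delta\le r/8$. So $r_j-\Delta\ge r/2$ in all cases.

### 4.1. Step 1

Draw a uniform unit vector $\mathbf u$ and let $\mathbf A=\sqrt\lambda\,\mathbf u$. Draw all $n$ columns of $\mathbf Y=(\mathbf y_1,\dots,\mathbf y_n)$ from the authentic model. From independent standard Gaussian seeds $(\boldsymbol\gamma_j',\boldsymbol\gamma_j'')\in\mathbb R^p\times\mathbb R^n$, form the *centers*
$$\mathbf b_j=\boldsymbol\gamma_j'+\sqrt{\lambda/p}\;\mathbf Y\psi(\boldsymbol\gamma_j''),\qquad j=1,\dots,R .$$
Define the symmetric cap
$$\mathcal D(\mathbf b,s)\triangleq\{\mathbf v:\|\mathbf v\|_2=1,\ \mathrm{dist}(\mathbf b,\mathbb R\mathbf v)\le s\}.$$
*Layer* $j\le R$ is $\mathcal D(\mathbf b_j,r_j)$, and layer $R+1$ is $\{\mathbf u\}$. The set $\mathcal C$ consists of all $\mathbf v\mathbf v^\top$ with $\mathbf v$ in some layer. Thus $\overline H=\lambda$ and $\mathrm{E.V}(\mathbf X)=\mathbf u^\top\mathbf X\mathbf u$.

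The outliers are indexed by the union of the supports of the $\psi(\boldsymbol\gamma_j'')$, padded to size $N$ with the smallest unused indices. The centers use only these columns. So, given $\mathbf u$, the seeds and the outliers, the set $\mathcal C$ is fixed and the other $t$ columns are independent authentic samples. If the union has more than $N$ elements, we use any valid instance instead and count this as a failure of the construction.

Call $\mathbf Y$ *regular* if every eigenvalue of $\mathbf Y^\top\mathbf Y/p$ lies in $[1-5\zeta,1+5\zeta]$.

**Lemma 7.** *With probability at least $1-C/n$, the union of the supports has at most $N$ elements, $\omega\le\omega_0$, and $\mathbf Y$ is regular.*

### 4.2. Step 2

Given $\mathbf Y$, the vectors $\mathbf u,\mathbf b_1,\dots,\mathbf b_R$ are independent. A generic center has the form $\mathbf b=\mathbf J\boldsymbol\xi$, with $\boldsymbol\xi$ as in Lemma 4 and $\mathbf J=[\mathbf I_p,\sqrt{\lambda/p}\,\mathbf Y]$. Its covariance is
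$$\boldsymbol\Gamma=\mathbf J\mathbf J^\top=\mathbf I_p+\lambda\mathbf Y\mathbf Y^\top/p .$$
For regular $\mathbf Y$ we have $\boldsymbol\Gamma\preceq4\lambda\mathbf I_p$, so $\mathbf b$ is a $K$-Lipschitz function of its seed.

For $\mathbf S\succeq0$, let $\Phi_s(\mathbf b)\triangleq\max_{\mathbf v\in\mathcal D(\mathbf b,s)}\mathbf v^\top\mathbf S\mathbf v$. Let $m_{\mathbf S}(s)$ be the smallest median of $\Phi_s(\mathbf b)$ given $\mathbf Y$. In Lemmas 8–10, all probabilities are conditional on $\mathbf Y$.

**Lemma 8.** *For $0<s\le s'$, we have $m_{\mathbf S}(s)\le m_{\mathbf S}(s')\le(s'/s)^2m_{\mathbf S}(s)$. If $\mathbf Y$ is regular and $s\ge\Delta$, then each of the two inequalities*
$$m_{\mathbf S}(s-\Delta)\le\Phi_s(\mathbf b)\le m_{\mathbf S}(s+\Delta)$$
*fails with probability at most $\delta$.*

### 4.3. Step 3

The true direction is correlated with all the columns of $\mathbf Y$, while a center uses only a few of them. Their laws are quite different, but after rescaling their second moments nearly agree. This is enough against quadratic objectives.

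**Lemma 9.** *If $\mathbf Y$ is regular, there is a matrix $\boldsymbol\Gamma_0$ with*
$$\mathbf I_p\preceq\boldsymbol\Gamma_0\preceq4\lambda\mathbf I_p,\qquad\|\boldsymbol\Gamma_0^{1/2}-\boldsymbol\Gamma^{1/2}\|_F\le r/100,$$
*such that $\mathbf b_0\sim\mathcal N(0,\boldsymbol\Gamma_0)$ satisfies $\mathbb P[\mathbf u\in E]\le p\,\mathbb P[\mathbf b_0/\|\mathbf b_0\|_2\in E]$ for every measurable $E$.*

**Lemma 10.** *If $\mathbf Y$ is regular, then every $\mathbf S\succeq0$ satisfies $\mathbb P[\mathbf u^\top\mathbf S\mathbf u>m_{\mathbf S}(r/2)]\le\delta$.*

### 4.4. Details of the Proof

#### 4.4.1. Proof of Lemma 7

*Proof.* The total size of the supports is binomial with mean $N/2$. It exceeds $N$ with probability at most $e^{-N/6}\le1/n$.

Write $\mathbf Y=(\mathbf I_p+\lambda\mathbf u\mathbf u^\top)^{1/2}\mathbf G$, with $\mathbf G$ standard Gaussian and independent of $\mathbf u$. Then
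$$\mathbf Y^\top\mathbf Y=\mathbf G^\top\mathbf G+\lambda\mathbf G^\top\mathbf u\mathbf u^\top\mathbf G .$$
By Lemma 1, except with probability $Ce^{-n/C}$, the singular values of $\mathbf G$ are within $2\sqrt n$ of $\sqrt p$ and $\|\mathbf G^\top\mathbf u\|_2\le2\sqrt n$. The eigenvalues of $\mathbf Y^\top\mathbf Y/p$ then differ from $1$ by at most $4\zeta+4(1+\lambda)\zeta^2\le5\zeta$.

Let $\mathbf E$ be the $p\times t$ matrix of authentic noise vectors. It is independent of $\mathbf u$ and the centers. Projecting away from the columns of $\mathbf Y$ shows that $\|\mathbf b_j\|_2^2$ is at least a $\chi^2_{p-n}$ variable. So except with probability $CRe^{-n/C}$, for all $j$,
$$\|\mathbf E\|_2\le3\sqrt p,\quad\|\mathbf b_j\|_2\ge\sqrt p/2,\quad\|\mathbf E^\top\mathbf u\|_2\le2\sqrt n,\quad\|\mathbf E^\top\mathbf b_j\|_2\le2\sqrt n\,\|\mathbf b_j\|_2 .$$
For $\mathbf v$ in layer $j\le R$, the component orthogonal to $\mathbf b_j$ has length at most $2r/\sqrt p$. Hence $\|\mathbf E^\top\mathbf v\|_2\le2\sqrt n+6r$, and
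$$\omega\le\frac{2\sqrt n+6r}{\sqrt{t\lambda}}\le\sqrt{8/\lambda}+0.3\sqrt2\,\omega_0\le\omega_0 .\qquad\square$$

#### 4.4.2. Proof of Lemma 8

*Proof.* Monotonicity is clear. We show that $\Phi_{s'}(\mathbf b)\le(s'/s)^2\Phi_s(\mathbf b)$ for every $\mathbf b$, and this passes to the medians.

We may assume $s<\|\mathbf b\|_2$. Put $\theta=\arcsin(s/\|\mathbf b\|_2)$. Up to sign, a vector in the larger cap but not the smaller one has the form
$$\mathbf v(\theta')=\cos\theta'\,\frac{\mathbf b}{\|\mathbf b\|_2}+\sin\theta'\,\mathbf e,$$
where $\mathbf e\perp\mathbf b$ is a unit vector, $\theta<\theta'\le\pi/2$ and $\sin\theta'/\sin\theta\le s'/s$. We have
$$\sin(2\theta)\,\mathbf v(\theta')=\sin(\theta'+\theta)\,\mathbf v(\theta)-\sin(\theta'-\theta)\,\mathbf v(-\theta).$$
Both $\mathbf v(\pm\theta)$ lie in the smaller cap. The triangle inequality gives $\|\mathbf S^{1/2}\mathbf v(\theta')\|_2\le(\sin\theta'/\sin\theta)\sqrt{\Phi_s(\mathbf b)}$, as required.

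Next, $\mathcal D(\mathbf b,s)\subseteq\mathcal D(\mathbf b',s+\|\mathbf b-\mathbf b'\|_2)$ for all $\mathbf b$ and $\mathbf b'$. The seeds whose center $\mathbf b'$ has $\Phi_{s+\Delta}(\mathbf b')\le m_{\mathbf S}(s+\Delta)$ form a set of measure at least $1/2$. By Lemma 1 and (6), some such $\mathbf b'$ lies within $\Delta$ of $\mathbf b$, except with probability $e^{-\Delta^2/(2K^2)}\le\delta$. Then
$$\Phi_s(\mathbf b)\le\Phi_{s+\Delta}(\mathbf b')\le m_{\mathbf S}(s+\Delta).$$
The other inequality follows in the same way from the set where $\Phi_{s-\Delta}(\mathbf b')\ge m_{\mathbf S}(s-\Delta)$. □

#### 4.4.3. Proof of Lemma 9

*Proof.* Put $\kappa=\lambda/(1+\lambda)$. Given $\mathbf Y$, the density of $\mathbf u$ on the sphere is proportional to $\exp(\frac\kappa2\|\mathbf Y^\top\mathbf u\|_2^2)$. We use the classical representation of this Bingham law as a Gaussian conditioned on its length (see, e.g., Kume & Wood, 2005).

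For $\mu\ge1$ let
$$\boldsymbol\Gamma(\mu)=\Big(\mathbf I_p-\frac\kappa{\mu p}\mathbf Y\mathbf Y^\top\Big)^{-1}.$$
Regularity and (6) give $\mathbf I_p\preceq\boldsymbol\Gamma(\mu)\preceq4\lambda\mathbf I_p$ and $p\le\mathrm{tr}\,\boldsymbol\Gamma(\mu)\le p+4\lambda n$. By continuity, some $\mu\in[1,1+4\lambda\zeta^2]$ has $\mathrm{tr}\,\boldsymbol\Gamma(\mu)=\mu p$. Take $\boldsymbol\Gamma_0=\boldsymbol\Gamma(\mu)$.

The matrices $\boldsymbol\Gamma_0$ and $\boldsymbol\Gamma$ commute. Both are the identity on the orthogonal complement of the column space of $\mathbf Y$. On the column space, their eigenvalues are $(1+\lambda)(1+O(\lambda\zeta))$. Hence
$$\|\boldsymbol\Gamma_0^{1/2}-\boldsymbol\Gamma^{1/2}\|_F\le C\lambda\zeta\sqrt{\lambda n}\le r/100 .$$

Given $\|\mathbf b_0\|_2^2=s$, the direction $\mathbf v$ of $\mathbf b_0$ has density proportional to $\exp(\frac{\kappa s}{2\mu p}\|\mathbf Y^\top\mathbf v\|_2^2)$. When $|s-\mu p|\le1$, this exponent differs from that of $\mathbf u$ by at most $1$. The normalized density is then at least $e^{-2}$ times the density of $\mathbf u$.

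Finally, $\|\mathbf b_0\|_2^2$ has mean $\mu p$. It is the sum of a $\chi^2_{p-n}$ variable and an independent variable of variance at most $32\lambda^2n\le p/2$. The second variable is within $\sqrt p$ of its mean with probability at least $1/2$. The $\chi^2_{p-n}$ density is at least $1/(C\sqrt p)$ within distance $\sqrt p+1$ of its mean. Therefore
$$\mathbb P\big[\,|\,\|\mathbf b_0\|_2^2-\mu p\,|\le1\big]\ge1/(C\sqrt p)\ge e^2/p .\qquad\square$$

#### 4.4.4. Proof of Lemma 10

*Proof.* Choose $a$ with $\mathbb P[\mathbf u^\top\mathbf S\mathbf u\ge a]\ge\delta\ge\mathbb P[\mathbf u^\top\mathbf S\mathbf u>a]$. It suffices to show that $m_{\mathbf S}(r/2)\ge a$. The closed cone
$$\mathcal K=\{\mathbf v:\mathbf v^\top(\mathbf S-a\mathbf I_p)\mathbf v\ge0\}$$
is a nonempty union of lines, and $\mathbb P[\mathbf b_0\in\mathcal K]\ge\delta/p$ by Lemma 9. We show that most centers are close to $\mathcal K$.

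Let $\mathbf D^2$, with $\mathbf D\succ0$, be the second moment matrix of $\boldsymbol\Gamma_0^{-1/2}\mathbf b_0$ conditioned on $\mathbf b_0\in\mathcal K$. This conditional law has relative entropy at most $\log(p/\delta)\le3L$ with respect to $\mathcal N(0,\mathbf I_p)$. Among laws with second moment matrix $\mathbf D^2$, that relative entropy is smallest for $\mathcal N(0,\mathbf D^2)$. If $d_i$ are the eigenvalues of $\mathbf D$, then
$$\|\mathbf D-\mathbf I_p\|_F^2\le\sum_i(d_i^2-1-2\log d_i)\le6L .$$
Put $\tilde{\mathbf b}=\boldsymbol\Gamma_0^{1/2}\mathbf D\boldsymbol\Gamma^{-1/2}\mathbf b$. Since $M\ge1$ gives $\omega_0^2n\ge L^3/c_0$,
$$\big(\mathbb E\|\tilde{\mathbf b}-\mathbf b\|_2^2\big)^{1/2}=\|\boldsymbol\Gamma_0^{1/2}\mathbf D-\boldsymbol\Gamma^{1/2}\|_F\le\sqrt{24\lambda L}+\frac r{100}\le\frac r{50}.$$
So $\|\tilde{\mathbf b}-\mathbf b\|_2\le r/4$ with probability at least $0.9$.

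By construction, $\mathbb E\tilde{\mathbf b}\tilde{\mathbf b}^\top=\mathbb E[\mathbf b_0\mathbf b_0^\top\mid\mathbf b_0\in\mathcal K]$. Thus $\tilde{\mathbf b}^\top(\mathbf S-a\mathbf I_p)\tilde{\mathbf b}$ is a quadratic form in $\boldsymbol\xi$ with nonnegative mean. Lemma 4 gives $\mathbb P[\tilde{\mathbf b}\in\mathcal K]\ge p^{-C}$.

The matrix $\boldsymbol\Gamma^{-1/2}\mathbf J$ has operator norm one. So $\mathrm{dist}(\tilde{\mathbf b},\mathcal K)$ is a Lipschitz function of the seed, with constant $K\|\mathbf D\|_2\le CK\sqrt L$. It vanishes with probability at least $p^{-C}$, so by Lemma 1 its median is at most $CKL$. By Lemma 1 again and (6), it is at most $CKL\le r/4$ with probability at least $0.9$.

Hence $\mathrm{dist}(\mathbf b,\mathcal K)\le r/2$ with probability at least $0.8$. On that event, $\mathcal D(\mathbf b,r/2)$ contains a unit vector of $\mathcal K$, so $\Phi_{r/2}(\mathbf b)\ge a$. Therefore $m_{\mathbf S}(r/2)\ge a$. □

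### 4.5. Proof of Theorem 2

*Proof.* When maximizing over several layers, we break ties by taking the lowest layer and then the lexicographically first vector.

*Cases (a) and (b).* Call layer $j\le R$ *typical* for $\mathbf S$ if
$$m_{\mathbf S}(r_j-\Delta)\le\Phi_{r_j}(\mathbf b_j)\le m_{\mathbf S}(r_j+\Delta).$$
Call layer $R+1$ typical if $\mathbf u^\top\mathbf S\mathbf u\le m_{\mathbf S}(r/2)$. Let $j^*$ be the least $j\le R$ such that layers $j,\dots,R+1$ are all typical, and let $j^*=R+1$ if there is none. Define $\mathcal A(\mathbf S)$ as the maximizer over layers $1,\dots,j^*$.

We check that this answer is valid for every $\mathbf S\succeq0$. Only the case $j^*\le R$ needs an argument. The value of layer $j^*$ is then at least
$$m_{\mathbf S}(r_{j^*}-\Delta)\ge m_{\mathbf S}(r/2)\ge\mathbf u^\top\mathbf S\mathbf u .$$
In case (a), $r_j+\Delta\le r_{j^*}-\Delta$ for $j^*<j\le R$, so $\mathcal A$ is exact. In case (b), $\Delta\le\eta r/16$, and Lemma 8 gives
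$$m_{\mathbf S}(r-\Delta)\ge\Big(\frac{r-\Delta}{r+\Delta}\Big)^2m_{\mathbf S}(r+\Delta)\ge(1-\eta)\,m_{\mathbf S}(r+\Delta).$$
So $\mathcal A$ is $\eta$-approximate.

Now fix a regular $\mathbf Y$ and the coins of the reduction. Consider a *simulated* execution in which the calls of round $s$ are answered by the same rule, but with layers $s,\dots,R+1$ declared typical without being checked. The answers of round $s$ then depend only on the inputs and on $\mathbf b_1,\dots,\mathbf b_s$. By induction, the inputs of round $s$ are independent of $\mathbf b_s,\dots,\mathbf b_R,\mathbf u$.

By Lemmas 8 and 10, all the declarations are true except with probability $2\delta Q(R+1)\le2/n$. When they are true, the simulated and real executions coincide, again by induction on the rounds.

*Case (c).* Let $\mathcal A$ be the exact maximizer over all layers. In the simulated execution, maximize over layers $1,\dots,R$ only. Fix a regular $\mathbf Y$ and the coins, and list the calls one after another.

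For a sequence $(j_1,\dots,j_i)\in\{1,\dots,R\}^i$ with $0\le i<Q$, consider the next input $\mathbf S$ when the first $i$ calls are answered by the maximizers over these respective layers. This input is independent of the remaining centers, of which there are at least $R-Q=Q$. By Lemma 8, all of their layers have value below $m_{\mathbf S}(r/2)$ with probability at most $\delta^Q$. There are at most $R^Q$ sequences. So except with probability $(R\delta)^Q\le1/n$, every simulated input $\mathbf S$ has a layer $j\le R$ of value at least $m_{\mathbf S}(r/2)$.

The simulated inputs are independent of $\mathbf u$. By Lemma 10, they all satisfy $\mathbf u^\top\mathbf S\mathbf u\le m_{\mathbf S}(r/2)$ except with probability $Q\delta\le1/n$. On these two events the executions again coincide.

*The output.* In all three cases, the simulated output $\mathbf X\in\mathcal F(1)$ is independent of $\mathbf u$ given $\mathbf Y$. Fix $\mathbf X$, and let $\mathbf b_0$ be as in Lemma 9. The variable $\mathbf b_0^\top\mathbf X\mathbf b_0$ is a nonnegative combination of $\chi_1^2$ variables with total weight at most $4\lambda$. Jensen's inequality gives
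$$\mathbb E\exp\big(\mathbf b_0^\top\mathbf X\mathbf b_0/(16\lambda)\big)\le\sqrt2 .$$
So except with probability $p^{-2}$, we have both $\mathbf b_0^\top\mathbf X\mathbf b_0\le C\lambda\log p$ and $\|\mathbf b_0\|_2^2\ge p/4$. By Lemma 9, $\mathbf u^\top\mathbf X\mathbf u\le C\lambda\log p/p$ except with probability $1/p$. A union bound with Lemma 7 completes the proof. □

### 4.6. Proof of Corollary 1

*Proof.* Apply Theorem 1 with accuracy $\epsilon'=\epsilon/40$ and
$$\tau=\min\{1,\max\{N^{-1/3},\eta/\epsilon'\}\}.$$
This uses $\tilde O(N)$ calls and $\tilde O(N^{1/3}+\eta^2N)$ rounds, and $\eta/\tau\le\eta+\epsilon'$. If $\omega\le\epsilon/20$, then with probability at least $1-1/n$ over the coins,
$$\mathrm{E.V}(\mathbf X^*)\ge(1-\eta)\mathcal V_\rho-\tfrac78\epsilon-2\epsilon_0 .$$
Since $\epsilon_0\to0$ in probability, the reduction is successful for large $n$.

For the converse, apply Theorem 2 with $\omega_0=\epsilon/20$ and $\lambda=32/\omega_0^2$. Its condition on $\lambda$ follows from $p\ge C\epsilon^{-6}n$. With polynomially many calls, $L=O(\log n)$ and $M=\Omega(N/\log^3n)\to\infty$. Under any of (a)–(c), with probability tending to one, $\omega\le\epsilon/20$ and
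$$\mathrm{E.V}=o(1)<\epsilon\le(1-\eta)\mathcal V_\rho-\epsilon .$$
By averaging, the reduction is unsuccessful on some fixed instance. A successful reduction therefore has $Q>M$ and $T>\max\{M^{1/3},\eta^2M\}$. □

## References

Bubeck, S., Jiang, Q., Lee, Y. T., Li, Y., and Sidford, A. Complexity of highly parallel non-smooth convex optimization. In *NeurIPS*, 2019.

Carmon, Y., Jambulapati, A., Jin, Y., Lee, Y. T., Liu, D., Sidford, A., and Tian, K. ReSQueing parallel and private stochastic convex optimization. In *FOCS*, 2023.

Chakrabarty, D., Graur, A., Jiang, H., and Sidford, A. Parallel submodular function minimization. arXiv:2309.04643, 2023.

Devolder, O., Glineur, F., and Nesterov, Y. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146:37–75, 2014.

Diakonikolas, I., Kane, D. M., Pensia, A., and Pittas, T. Nearly-linear time and streaming algorithms for outlier-robust PCA. In *ICML*, 2023.

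Duchi, J. C., Bartlett, P. L., and Wainwright, M. J. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, 22(2):674–701, 2012.

Feng, J., Xu, H., and Yan, S. Robust PCA in high-dimension: A deterministic approach. In *ICML*, 2012.

Jambulapati, A., Li, J., and Tian, K. Robust sub-Gaussian principal component analysis and width-independent Schatten packing. In *NeurIPS*, 2020.

Klein, P. and Young, N. E. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 44(4):1154–1172, 2015.

Kume, A. and Wood, A. T. A. Saddlepoint approximations for the Bingham and Fisher–Bingham normalising constants. *Biometrika*, 92(2):465–476, 2005.

Lan, G. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Mathematical Programming*, 149:1–45, 2015.

Ledoux, M. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

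Nemirovski, A. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10(4):451–463, 1994.

Paul, D. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statistica Sinica*, 17:1617–1642, 2007.

Vershynin, R. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, 2012.

Xu, H., Caramanis, C., and Mannor, S. Outlier-robust PCA: The high-dimensional case. *IEEE Transactions on Information Theory*, 59(1):546–572, 2013.

Yang, W. and Xu, H. A unified framework for outlier-robust PCA-like algorithms. In *ICML*, 2015. With supplementary material.
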